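# An Asymptotically Exact Worst-Case Step-Size Bound for Exponential Stability of LMS-Based Distributed Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how large the step size of the standard consensus least mean squares (LMS) filter can be. The regressors are $\phi$-mixing sequences with a Gaussian-type exponential moment of parameter $\alpha$, passed through summable linear filters of gain $g$. The network is deterministic and may be directed and time-varying. If each sensor receives full-rank information through the network, the filter is $L_p$-exponentially stable for all step sizes up to $(1-o(1))\kappa\alpha/(g^2\chi p)$, as $\chi p\to\infty$ with the signal and information constants fixed. Here $\kappa=3.591\ldots$, and the $n$ sensors are split into $\chi\le n$ groups, each consisting of independent sensors. Delayed copies of a scalar Gaussian signal show that $\kappa$ is optimal on every fixed strongly connected graph. On connected undirected graphs with cooperative excitation and polynomially decaying memory, weak excitation and weak connectivity restrict the step size only logarithmically, and this logarithm is unavoidable. For the whole signal class, one cut condition is necessary and sufficient for stability at small step sizes.

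*Keywords:* Least mean squares, distributed adaptive filters, $L_p$-exponential stability, step size, directed time-varying graphs, cooperative information

## 1. INTRODUCTION

### A. Motivation

A sensor network can track a drifting parameter that none of its members could identify alone. Consensus and diffusion versions of LMS are the simplest algorithms for this task (see Sayed (2014)). Their errors are governed by products of dependent random matrices. Without normalization the factors are unbounded, so even a small step size does not prevent occasional expansion.

For one sensor, Guo et al. (1997) characterized small-step stability for linearly filtered $\phi$-mixing signals. Xie and Guo (2017) proved $L_p$-exponential stability of consensus LMS for these signals on a connected undirected graph, under a stochastic cooperative information (SCI) condition. Xie and Guo (2018) allowed changing topologies and showed, under a standing assumption on the network, that the information condition is also necessary. These results are the closest to ours. They rest on stochastic averaging and hold for sufficiently small step sizes.

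Among later works, Durmus et al. (2021) give explicit sufficient step sizes for products driven by a Markov chain with a strong drift condition. Wang et al. (2021) treat random digraphs with decreasing gains and bounded conditional moments. Gan et al. (2026) obtain explicit gain ranges for a compressed filter whose update is normalized. To our knowledge, the optimal dependence of the unnormalized filter's step size on the network has not been determined for this signal class.

Keeping the signal class of Xie and Guo (2017), we strengthen their main theorem in three ways.

- Under a received-information condition, we give a step-size range with an explicit leading term. The number of sensors enters only through $\chi$ and the information constants (Theorem 1). This covers every system in their theorem (Theorem 2).
- We prove by scalar examples that the leading term has the exact asymptotic constant. In their setting with polynomially decaying memory, the remaining logarithmic term has the correct order (Theorem 3).
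- For arbitrary deterministic directed, time-varying networks, we replace connectivity and SCI by one condition that is necessary and sufficient for small-step stability (Theorem 4).

Instead of averaging the network matrix, we write the product as an expectation over a random walk on the sensors. This is the Feynman–Kac method familiar from the parabolic Anderson model (Carmona and Molchanov (1994)). The use of independent groups follows Janson (2004).

Tu and Sayed (2012) observed that consensus can destabilize stable nodes, and Li and Wu (2026) showed that a large regressor persisting in time can destroy all moments of a single LMS filter. Our main counterexample uses a spatial version of the latter mechanism: one rare pulse visits the sensors in turn, and the error follows it.

Sections 2 and 3 describe the algorithm and the conditions. Section 4 states the results, Sections 5 and 6 contain the main proofs, and Section 7 concludes.

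### B. Preliminaries

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the spectral norm, and $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$. For $x=\mathrm{col}\{x^1,\dots,x^n\}$ with $x^i\in\mathbb R^m$, and an $mn\times mn$ matrix $\Psi$, put
$$|x|_\infty=\max_i|x^i|,\qquad \|\Psi\|_{(i)}=\sup_{|x|_\infty\le1}|(\Psi x)^i|,\qquad \|\Psi\|_\infty=\max_i\|\Psi\|_{(i)}.$$
Then $n^{-1/2}\|\Psi\|_\infty\le\|\Psi\|\le\sum_i\|\Psi\|_{(i)}$.

The constant $\kappa=3.591\ldots$ solves $\kappa\log\kappa=\kappa+1$. The tangent to the logarithm at $\kappa$ gives
$$y-1\le e^{y/\kappa},\qquad y\ge0,\tag{1}$$
with equality at $y=\kappa+1$.

*Graphs.* The network at time $k$ is a deterministic row-stochastic matrix $\mathcal A_k=(a_k^{ij})_{n\times n}$, where $a_k^{ij}>0$ means that sensor $i$ hears sensor $j$. Its Laplacian is $\mathcal L_k=I-\mathcal A_k$. Unless stated, we assume no symmetry, balance or connectivity.

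## 2. PROBLEM FORMULATION

Sensor $i$ observes $y_k^i=(\varphi_k^i)^T\theta_k+v_k^i$, $k\ge0$, where $\theta_k\in\mathbb R^m$ is unknown and $v_k^i$ is noise. It runs
$$\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\Big\{\varphi_k^i[y_k^i-(\varphi_k^i)^T\hat\theta_k^i]-\nu\sum_ja_k^{ij}(\hat\theta_k^i-\hat\theta_k^j)\Big\},$$
with step size $\mu\in(0,1]$ and coupling weight $\nu\in(0,1]$. Set
$$F_k^i=\varphi_k^i(\varphi_k^i)^T,\qquad G_k=\mathrm{diag}\{F_k^1,\dots,F_k^n\}+\nu(\mathcal L_k\otimes I_m).$$
The stacked error obeys $\widetilde\Theta_{k+1}=(I-\mu G_k)\widetilde\Theta_k+\Xi_k$, where $\Xi_k^i=\mu\varphi_k^iv_k^i-(\theta_{k+1}-\theta_k)$.

The matrix $P_k=I-\mu\nu\mathcal L_k$ is row-stochastic, with diagonal entries at least $1-\mu$. The homogeneous error equation is
$$x_{k+1}^i=\sum_jP_k^{ij}x_k^j-\mu F_k^ix_k^i.\tag{2}$$
For $t\ge s\ge0$, write
$$\Psi(t,s)=(I-\mu G_{t-1})\cdots(I-\mu G_s),\qquad P(t,s)=P_{t-1}\cdots P_s,$$
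with empty products equal to the identity.

## 3. DEFINITIONS AND CONDITIONS

### 3.1 Definitions

**Definition 1.** At a given $\mu$, equation (2) is *$L_p$-exponentially stable* if $\|\Psi(t,s)\|_{L_p}\le Me^{-\beta\mu(t-s)}$ for some $M,\beta>0$ and all $t\ge s\ge0$. It is *$L_p$-divergent* if $\limsup_{t\to\infty}t^{-1}\log\|\Psi(t,0)\|_{L_p}>0$.

**Definition 2.** A sequence $\{\varepsilon_k\}_{k\in\mathbb Z}$ is *$\phi$-mixing with rate $\omega$* if $|\mathbb P(E'\mid E)-\mathbb P(E')|\le\omega(L)$ for all $k$, all $L\ge1$, all $E\in\sigma(\varepsilon_j:j\le k)$ of positive probability, and all $E'\in\sigma(\varepsilon_j:j\ge k+L)$.

### 3.2 Conditions

**Condition 1 (Signals).** *The regressors are*
$$\varphi_k^i=\sum_{j\in\mathbb Z}A^i(k,j)\varepsilon_{k-j}^i+\xi_k^i,$$
*with deterministic $A^i(k,j)$ and $\xi_k^i$. There are positive constants $\alpha,K,B,g$, an integer $\chi\le n$, and a function $\omega(L)\to0$ with the following properties.*

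*(a) With $b_j^i=\sup_k\|A^i(k,j)\|$, we have $\sum_jb_j^i\le B$, $\sum_{|j|>L}b_j^i\le\omega(L)$ and $|\xi_k^i|\le B$.*

*(b) Each sequence $\varepsilon^i$ is $\phi$-mixing with rate $\omega$.*

*(c) $\mathbb E\exp(\alpha\sum_{k\in J}|\varepsilon_k^i|^2)\le e^{K|J|}$ for every $i$ and every finite $J\subset\mathbb Z$.*

*(d) $\sum_k|\sum_jA^i(k,j)x_{k-j}|^2\le g^2\sum_j|x_j|^2$ for every $i$ and every square-summable $\{x_j\}$.*

*(e) The sensors can be partitioned into $\chi$ groups so that, within each group, the sequences $\varepsilon^i$ are mutually independent.*

*Remark 1.* This is exactly the signal class of Xie and Guo (2017). Their prefactor in (c) can be absorbed into $K$. Parts (d) and (e) only name constants, since $g=B$ and $\chi=n$ are always allowed. Independent sensors have $\chi=1$.

**Condition 2 (Received information).** *At the given $\mu$, there are $H\ge1$, $\lambda\in(0,1]$ and a positive integer $T\le H/\mu$ such that*
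$$\sum_{k=t-T}^{t-1}\sum_jP(t,k+1)^{ij}\,\mathbb EF_k^j\ge\lambda TI_m,\qquad\forall i,\ \forall t\ge T.\tag{3}$$

*Remark 2.* These constants need not deteriorate as the network grows. Consider a fixed graph with positive weights at least $a_0$. Suppose that, for every $i$, the sensors that can reach $i$ in at most $r\ge1$ hops have $\sum_{k,j}\mathbb EF_k^j\ge\delta I_m$ over every $h$ consecutive steps, where $\delta\in(0,1]$. Let $\mu\le1/2$, and let $T/2$ be the least multiple of $h$ that is at least $r/\mu$. For a sensor $j$ at distance $d\le r$ and $T/2\le l\le T$,
$$(P^l)^{ij}\ge\binom ld(\mu\nu a_0)^d(1-\mu)^l\ge(\nu a_0)^r4^{-\mu T}.$$
So (3) holds with $H=2(r+h)$ and $\lambda=\delta(\nu a_0)^r4^{-H}/(2h)$, whatever $n$ is.

**Condition 3 (Cut condition).** *There are an integer $h\ge1$ and $\delta\in(0,1]$ such that, for all $s\ge0$ and all nonempty $S\subseteq\{1,\dots,n\}$,*
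$$\sum_{k=s}^{s+h-1}\sum_{i\in S}\Big(\mathbb EF_k^i+\sum_{j\notin S}a_k^{ij}I_m\Big)\ge\delta I_m.\tag{4}$$

*Remark 3.* In each window, every set of sensors must either be excited or listen to its complement. The case $S=\{1,\dots,n\}$ is the SCI condition, and on a fixed strongly connected graph Condition 3 is equivalent to SCI. Forerunners include the exact graph condition of Liu et al. (2017) for distributed linear equations and the excitation conditions of Javed et al. (2022) for weakly connected digraphs.

## 4. THE MAIN RESULTS

**Theorem 1.** *Assume Condition 1 and let $\vartheta\in(0,1)$. There is $c\in(0,1/3)$, depending only on $\vartheta,m,\alpha,K,B,g$, with the following property. Suppose that Condition 2 holds, that $L\ge1$ is an integer with $\omega(L)\le c\lambda^2$, that $p\ge1$, and that*
$$0<\mu\le\min\Big\{\frac{\vartheta\kappa\alpha}{g^2\chi p},\ \frac{c}{\log(2HL/\lambda)}\Big\}.\tag{5}$$
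*Then, with $\beta=c\lambda^{15}/(HL)^2$,*
$$\big(\mathbb E\|\Psi(t,s)\|_{(i)}^p\big)^{1/p}\le4e^{-\beta\mu(t-s)},\qquad\forall i,\ \forall t\ge s\ge0.\tag{6}$$
*In particular, $\|\Psi(t,s)\|_{L_p}\le4ne^{-\beta\mu(t-s)}$.*

*Remark 4.* For independent sensors with fixed signal constants and fixed $H,\lambda$, neither (5) nor (6) depends on $n$. The usual tracking bound also holds throughout (5). If $1/p+1/r=1/2$, variation of constants and Hölder's inequality give
$$\|\widetilde\Theta_k\|_{L_2}\le4ne^{-\beta\mu k}\|\widetilde\Theta_0\|_{L_r}+\frac{8n}{\beta\mu}\sup_j\|\Xi_j\|_{L_r}.$$

We next specialize to the setting of Xie and Guo (2017). For $n\ge2$, $h\ge1$ and $\delta,\nu,\gamma\in(0,1]$, put
$$\Lambda=\log\frac{nh}{\delta\nu\gamma}.$$

**Theorem 2.** *Assume Condition 1. Let $n\ge2$, let $\mathcal A_k=\mathcal A$ be symmetric with second smallest Laplacian eigenvalue at least $\gamma$, and let SCI hold with constants $h,\delta$. Then Condition 2 holds for every $\mu\le1/2$ with*
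$$\lambda=\frac{\delta}{4nh},\qquad H=2h+\frac{2\log(2n)}{\nu\gamma},$$
*so Theorem 1 applies. If also $\omega(L)\le C_0L^{-r_0}$ for some $C_0,r_0>0$, then (2) is $L_p$-exponentially stable whenever*
$$0<\mu\le\min\Big\{\frac{\vartheta\kappa\alpha}{g^2\chi p},\ \frac{c'}{\Lambda}\Big\}.\tag{7}$$
*Here $\vartheta\in(0,1)$, and $c'>0$ depends only on $\vartheta,m,\alpha,K,B,g,C_0,r_0$.*

**Proof.** On the orthogonal complement of the constant vectors, the eigenvalues of $P$ lie in $[0,1-\mu\nu\gamma]$. Hence $(P^l)^{ij}\ge1/n-e^{-\mu\nu\gamma l}$.

Let $T/2$ be the least multiple of $h$ that is at least $\log(2n)/(\mu\nu\gamma)$. Then $\mu T\le H$, and every weight in the earlier half of the window in (3) is at least $1/(2n)$. By SCI, that half contributes at least $\delta T/(4nh)\,I_m$.

Under polynomial decay we can choose $L$ polynomial in $1/\lambda$. Since $\Lambda\ge\log2$, this gives $\log(2HL/\lambda)=O(\Lambda)$, and (7) follows. ∎

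*Remark 5.* With $\chi=n$, the first assertion contains Theorem 1 of Xie and Guo (2017) for each fixed $\nu$. That theorem is worded with constants uniform in $\nu\in(0,1)$, but it must be read with $\nu$ fixed. Indeed, if one sensor has zero regressors, then $\liminf_{\nu\to0}\|\Psi(t,0)\|_{L_p}\ge1$ for every $t$.

Both terms in (7) are needed.

**Theorem 3.** *Let $m=1$ and $n\ge2$.*

*(a) Let $z_k=\sum_{j=0}^db_je_{k-j}$, where the $e_k$ are independent standard Gaussian variables, $b_j\ge0$, and $g=\sum_jb_j>0$. For $1\le\chi\le n$ and an integer delay $D$, put*
$$\varphi_k^i=z_{k-(i-1)D}\quad(i\le\chi),\qquad\varphi_k^i=1\quad(i>\chi).$$
*For every $\vartheta>1$ there is $\mu_1>0$, depending only on $\vartheta$ and $g$, with the following property. On every fixed strongly connected graph, for every $\nu\in(0,1]$ and $p\ge1$, and for every $\mu$ with*
$$\frac{\vartheta\kappa}{2g^2\chi p}\le\mu\le\mu_1,$$
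*equation (2) is $L_p$-divergent for all sufficiently large $D$.*

*(b) Let $\alpha>0$ and $6\alpha/\Lambda\le\mu\le1/3$. There is an $L_1$-divergent system satisfying the hypotheses of Theorem 2 with the given $n,h,\delta,\nu,\gamma$, and with $B=g=1$, $K=\log(1+e^\alpha)$ and $\omega\equiv0$.*

*Remark 6.* The signals in (a) satisfy Condition 1 for every $\alpha<1/2$, with $K,B,g,\omega$ independent of $n,\chi,D$. They satisfy Condition 2 with $T=H=1$ and $\lambda=\min\{1,\sum_jb_j^2\}$. Let $(0,\mu^*)$ be the largest interval of step sizes on which $L_p$-exponential stability holds for all delays. Theorems 1 and 3 give
$$\mu^*=(1+o(1))\frac{\kappa}{2g^2\chi p}\qquad(\chi p\to\infty),$$
uniformly over strongly connected graphs and over $\nu$.

For example, if all $n$ sensors see delayed copies of one unit-variance white Gaussian signal, the mean-square threshold is asymptotic to $\kappa/(4n)\approx0.898/n$. Independent sensors with the same individual laws have a stable range that does not depend on $n$.

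## 5. PROOF OF THEOREM 1

Constants $c_0,c_1,\dots$ and $C_1,C_2,\dots$ in this section depend only on $\vartheta,m,\alpha,K,B,g$. Fix $\eta\in(0,1]$ such that $q=1+\eta$ satisfies $q^6\vartheta\le1$. Note that (5) implies $\mu\le1/2$.

The first two lemmas concern a single sensor, whose index we omit.

**Lemma 5.** *For summable weights $w_l\in[0,1]$, $0<\alpha'\le\alpha$ and $R_0\ge0$,*
$$\mathbb E\exp\Big(\alpha'\sum_lw_l|\varepsilon_l|^2\mathbf 1_{\{|\varepsilon_l|>R_0\}}\Big)\le\exp\Big(e^{K-(\alpha-\alpha')R_0^2}\sum_lw_l\Big).$$

**Proof.** Since $e^{wy}\le1+w(e^y-1)$ for $w\in[0,1]$, the $l$th factor is at most $1+w_le^{-(\alpha-\alpha')R_0^2}e^{\alpha|\varepsilon_l|^2}$. Expand a finite product of these bounds and apply Condition 1(c) to each term. The result is at most $\prod_l(1+w_le^{K-(\alpha-\alpha')R_0^2})$. Monotone convergence finishes the proof. ∎

The possible expansion at time $k$ is measured by
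$$U_k=\frac{\mu|\varphi_k|^2}{(1-\mu)\kappa}\,\mathbf 1_{\{\mu|\varphi_k|^2>1-\mu\}}.$$
By Condition 1(a),(c), every moment of $\varphi_k$ is bounded in terms of $\alpha,K,B$. Choose
$$C_1\ge\max\Big\{16\sup_{i,k}\mathbb E|\varphi_k^i|^4,\ 2B^2(1+e^K/\alpha)\Big\}.$$
Let $\bar\varphi_k$ be the projection of $\varphi_k$ onto the centered ball of radius $R=(C_1/\lambda)^{1/2}$.

**Lemma 6.** *There is $c_1>0$ such that the following hold for every finite set $J$ of times, all deterministic $w_k\in[0,1]$, and all deterministic unit vectors $u_k$.*

*(i) If $\mu\le c_1$ and $0<Q\mu g^2\le q^3\vartheta\kappa\alpha$, then*
$$\mathbb E\exp\Big(Q\sum_{k\in J}U_k\Big)\le\exp\big(e^{-c_1/\mu}|J|\big).$$

*(ii) $\mathbb E\exp\big(c_1\sum_{k\in J}w_k(|\varphi_k|^2-C_1)\big)\le1$.*

*(iii) If $\omega(L)\le c_1\lambda^2$, then*
$$\mathbb E\exp\Big(\frac{c_1\lambda^3}{L}\sum_{k\in J}w_k\Big[\mathbb E(u_k^T\varphi_k)^2-(u_k^T\bar\varphi_k)^2-\frac\lambda4\Big]\Big)\le1.$$

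**Proof.** Each assertion remains true when $c_1$ is decreased, by Jensen's inequality in (ii) and (iii). We may therefore treat them separately.

(i) Put $R_0=c_0/\sqrt\mu$, $\varepsilon_l^*=\varepsilon_l\mathbf 1_{\{|\varepsilon_l|>R_0\}}$ and $\psi_k=\sum_jA(k,j)\varepsilon_{k-j}^*$. Then $|\varphi_k-\psi_k|\le B(1+R_0)$, while $U_k>0$ implies $|\varphi_k|>(2\mu)^{-1/2}$. For small enough $c_0$ and $c_1$, it follows that
$$U_k\le q\mu|\psi_k|^2/\kappa.\tag{8}$$

Let $\bar b_l=\sum_{k\in J}b_{k-l}$ and $w_l'=\min\{1,B\bar b_l/(\eta g^2)\}$, so that $\sum_lw_l'\le B^2|J|/(\eta g^2)$. For any sequence $\{x_l\}$, Cauchy–Schwarz gives
$$\sum_{k\in J}\Big(\sum_lb_{k-l}|x_l|\Big)^2\le B\sum_l\bar b_l|x_l|^2.$$
Use this for the indices with $w_l'<1$, and Condition 1(d) for the finitely many with $w_l'=1$. We obtain
$$\begin{aligned}\Big(\sum_{k\in J}|\psi_k|^2\Big)^{1/2}&\le g\Big(\sum_{w_l'=1}|\varepsilon_l^*|^2\Big)^{1/2}+g\sqrt\eta\Big(\sum_{w_l'<1}w_l'|\varepsilon_l^*|^2\Big)^{1/2}\\&\le g\Big(q\sum_lw_l'|\varepsilon_l^*|^2\Big)^{1/2}.\end{aligned}$$
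Together with (8) and $q^6\vartheta\le1$, this gives $Q\sum_{k\in J}U_k\le(\alpha/q)\sum_lw_l'|\varepsilon_l^*|^2$. By Lemma 5, the logarithm of the expectation in (i) is at most
$$\frac{B^2e^K}{\eta g^2}\exp\Big(-\frac{\eta\alpha c_0^2}{q\mu}\Big)|J|.$$
For small enough $c_1$ and $\mu\le c_1$, this is at most $e^{-c_1/\mu}|J|$.

(ii) We have $|\varphi_k|^2\le2B^2+2B\sum_jb_j|\varepsilon_{k-j}|^2$. The numbers $B^{-1}\sum_{k\in J}w_kb_{k-l}$ lie in $[0,1]$, and their sum over $l$ is at most $\sum_{k\in J}w_k$. Lemma 5 with $R_0=0$ yields
$$\mathbb E\exp\Big(\frac{\alpha}{2B^2}\sum_{k\in J}w_k|\varphi_k|^2\Big)\le\exp\Big((\alpha+e^K)\sum_{k\in J}w_k\Big).$$
The choice of $C_1$ now gives (ii).

(iii) Let $f_k(x)$ be the squared inner product of $u_k$ with the projection of $x$ onto the ball of radius $R$. This function takes values in $[0,R^2]$ and is $2R$-Lipschitz. Define
$$Y_k=f_k\Big(\xi_k+\sum_{|j|\le L}A(k,j)\varepsilon_{k-j}\Big),\qquad V_k=R\sum_{|j|>L}b_j(1+|\varepsilon_{k-j}|^2).$$
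Then $|f_k(\varphi_k)-Y_k|\le V_k$. For small $c_1$,
$$\mathbb EV_k\le R\omega(L)(1+e^K/\alpha)\le\lambda/16.$$
Also $\mathbb E(u_k^T\varphi_k)^2-\mathbb Ef_k(\varphi_k)\le\mathbb E|\varphi_k|^4/R^2\le\lambda/16$. The square bracket in (iii) is therefore at most
$$(V_k-\lambda/16)+(\mathbb EY_k-Y_k-\lambda/16).$$
Put $\tau=c_1\lambda^3/L$. By Cauchy–Schwarz, it suffices to show that the weighted sum of each of these two terms has exponential moment at most one at the parameter $2\tau$.

For the first term, the numbers $\sum_{k\in J,\,|k-l|>L}w_kb_{k-l}$ are at most $\omega(L)$, and their sum over $l$ is at most $\omega(L)\sum_kw_k$. For small $c_1$ we have $2\tau R\omega(L)\le\alpha$, so Lemma 5 gives
$$\log\mathbb E e^{2\tau\sum_kw_kV_k}\le2\tau R\omega(L)(1+e^K/\alpha)\sum_kw_k\le2\tau\frac{\lambda}{16}\sum_kw_k.$$

For the second term, split $J$ into residue classes modulo $3L$. Hölder's inequality reduces the claim to a single class, with parameter $\tau'=6L\tau=6c_1\lambda^3$. Within a class, the terms preceding $Y_k$ are measurable with respect to $\mathcal F=\sigma(\varepsilon_j:j\le k-2L)$, while $Y_k$ depends only on indices $j\ge k-L$. Mixing therefore gives $\mathbb E[Y_k\mid\mathcal F]\ge\mathbb EY_k-R^2\omega(L)$ almost surely.

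Hoeffding's lemma (Hoeffding (1963)) states that $\log\mathbb Ee^{t(X-\mathbb EX)}\le t^2a^2/8$ if $X$ takes values in an interval of length $a$. Applied conditionally, it yields
$$\log\mathbb E\big[e^{\tau'w_k(\mathbb EY_k-Y_k)}\mid\mathcal F\big]\le\tau'w_k\Big(R^2\omega(L)+\frac{\tau'R^4}{8}\Big)\le\tau'w_k\frac{\lambda}{16}$$
for small $c_1$. Successive conditioning completes the proof. ∎

The next estimate is of a kind that is standard for gradient algorithms (compare Guo (1994)).

**Lemma 7.** *Let $0\le W_k\le I$ be symmetric, let $|u|=1$, and put $Z=\sum_{k=1}^N\|W_k\|$. Then*
$$|(I-W_N)\cdots(I-W_1)u|^2\le1-\frac{\sum_ku^TW_ku}{(1+Z)^2}.$$

**Proof.** Put $u_0=u$, $u_k=(I-W_k)u_{k-1}$ and $E=\sum_ku_{k-1}^TW_ku_{k-1}$. Since $W_k^2\le W_k$, we have $|u_N|^2\le1-E$. By Cauchy–Schwarz, $|u_k-u|\le\sum_j|W_ju_{j-1}|\le\sqrt{ZE}$. Hence
$$\Big(\sum_k|W_k^{1/2}u|^2\Big)^{1/2}\le\sqrt E+\Big(\sum_k\|W_k\|\,ZE\Big)^{1/2}=(1+Z)\sqrt E.\qquad∎$$

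We now introduce a random walk that runs backward in time, independently of the signals. It starts at $I_t=i$, and moves from $I_{k+1}=j$ to $I_k=j'$ with probability $P_k^{jj'}$. Write $\mathbf E_{t,i}$ for expectation over the walk alone. The law of $I_{k+1}$ is row $i$ of $P(t,k+1)$. Set
$$\sigma_k=\frac{\mathbf 1_{\{I_k=I_{k+1}\}}}{P_k^{I_{k+1}I_{k+1}}},\qquad W_k=\mu\sigma_kF_k^{I_{k+1}},\qquad U(s,t)=\sum_{k=s}^{t-1}U_k^{I_{k+1}}.$$
Then
$$0\le\sigma_k\le(1-\mu)^{-1},\qquad\mathbf E_{t,i}[\sigma_k\mid I_{k+1}]=1,\tag{9}$$
and iterating (2) gives
$$(\Psi(t,s)x)^i=\mathbf E_{t,i}[Mx^{I_s}],\qquad M=(I-W_{t-1})\cdots(I-W_s).\tag{10}$$
If $U_k^{I_{k+1}}=0$, then $0\le W_k\le I$. Otherwise $U_k^{I_{k+1}}>1/\kappa>1/4$, and (1) gives $\|I-W_k\|\le\exp(U_k^{I_{k+1}})$. In all cases,
$$\|M\|\le e^{U(s,t)}.\tag{11}$$

Take a $\lambda/(8R^2)$-net $\mathcal U$ of the unit sphere, with $|\mathcal U|\le(1+16C_1/\lambda^2)^m$. Fix a block length $N$. For $t\ge N$, call $(t,i)$ *good* if, with $w_k^j=P(t,k+1)^{ij}$,
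$$\sum_{k=t-N}^{t-1}\sum_jw_k^j|\varphi_k^j|^2\le(C_1+1)N,\tag{12}$$
$$\sum_{k=t-N}^{t-1}\sum_jw_k^j(u^T\bar\varphi_k^j)^2\ge\lambda N/2,\qquad\forall u\in\mathcal U.\tag{13}$$
The sum in (13) is $2R^2N$-Lipschitz on the sphere. For a good pair, it is therefore at least $\lambda N/4$ for every unit vector $u$.

**Lemma 8.** *There is $c_2\in(0,1]$ such that, with $\Delta=c_2\lambda^5\mu N/(1+\mu N)^2$, every realization of the signals and every $x$ satisfy*
$$|(\Psi(t,t-N)x)^i|^q\le e^{-\eta\Delta\mathbf 1\{(t,i)\text{ good}\}}\,\mathbf E_{t,i}\big[e^{q^2U(t-N,t)}|x^{I_{t-N}}|^q\big].$$

**Proof.** Abbreviate $U=U(t-N,t)$ and $\mathbf E=\mathbf E_{t,i}$. Choose a unit vector $u$ with $u^T(\Psi(t,t-N)x)^i=|(\Psi(t,t-N)x)^i|$. It does not depend on the walk. With sums taken over the block, let
$$Y=\mu\sum_k\sigma_k(u^T\bar\varphi_k^{I_{k+1}})^2,\qquad Z=\sum_k\|W_k\|,\qquad d=\frac{\eta Y}{(1+Z)^2}.$$
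Since $Y\le\sum_ku^TW_ku\le Z$, we have $d\le\eta/4$. On every path,
$$|M^Tu|\le e^{qU}(1-d)^{1/2}.$$
For $U=0$ this follows from Lemma 7. For $U>0$ it follows from (11), because $e^{2\eta U}(1-d)\ge(1+\eta/2)(1-\eta/4)\ge1$.

Apply Hölder's inequality in (10), with exponents $q/\eta\ge2$ and $q$. It gives
$$|(\Psi(t,t-N)x)^i|^q\le(1-\mathbf Ed)^\eta\,\mathbf E\big[e^{q^2U}|x^{I_{t-N}}|^q\big].$$

It remains to show that $\mathbf Ed\ge\Delta$ for a good pair. By (9), (12) and (13), such a pair has $\mathbf EY\ge\mu N\lambda/4$ and $\mathbf EZ\le(C_1+1)\mu N$. Also $Y\le2\mu NR^2$ on every path. Hölder's inequality yields
$$\mathbf E\frac{Y}{(1+Z)^2}\ge\frac{(\mathbf EY)^3}{(\mathbf E[Y(1+Z)])^2}\ge\frac{(\mu N\lambda/4)^3}{[2\mu NR^2(1+(C_1+1)\mu N)]^2}.$$
Substituting $R^2=C_1/\lambda$ proves the claim. ∎

**Completion of the proof of Theorem 1.** Take $c\le c_1\log2$, so that $\mu\le c_1$ and $\omega(L)\le c_1\lambda^2$. Let $N$ be the least multiple of $T$ with
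$$N\ge C_2\chi pL\lambda^{-5},$$
where $C_2$ is chosen below. Put $r=\lfloor(t-s)/N\rfloor$ and $t_l=t-lN$.

Iterate Lemma 8 over the $r$ blocks, using the Markov property of the walk. On the remaining interval $[s,t_r)$, use (10), (11) and Jensen's inequality. This gives
$$\|\Psi(t,s)\|_{(i)}^q\le\mathbf E_{t,i}\exp\big(q^2U(s,t)-\eta\Delta\Gamma\big),$$
where $\Gamma$ counts the indices $0\le l<r$ for which $(t_l,I_{t_l})$ is good. By Jensen's inequality, Fubini's theorem and Hölder's inequality,
$$\mathbb E\|\Psi(t,s)\|_{(i)}^{pq}\le\mathbf E_{t,i}\Big[\big(\mathbb Ee^{pq^3U(s,t)}\big)^{1/q}\big(\mathbb Ee^{-pq\Delta\Gamma}\big)^{\eta/q}\Big].\tag{14}$$

Fix the path of the walk. If each $X^j\ge0$ is a function of $\varepsilon^j$ alone, then Hölder's inequality between groups and independence within groups give
$$\mathbb E\prod_jX^j\le\prod_j\big(\mathbb E(X^j)^\chi\big)^{1/\chi}.\tag{15}$$
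The sets $\{k:I_{k+1}=j\}$ partition $[s,t)$. By (5), Lemma 6(i) applies with $Q=q^3\chi p$, so (15) gives
$$\mathbb Ee^{pq^3U(s,t)}\le\exp\big(e^{-c_1/\mu}(t-s)\big).\tag{16}$$

Next, fix a set $S$ of blocks. The blocks are disjoint, and their weights $w_k^j$ are now deterministic, with $\sum_jw_k^j=1$. Lemma 6(ii), (15) and Markov's inequality give
$$\mathbb P\{(12)\text{ fails on every block of }S\}\le e^{-c_1N|S|/\chi}.$$
Split a block into windows of length $T$, and write $P(t_l,k+1)=P(t_l,t')P(t',k+1)$, where $t'$ is the end of the window containing $k$. Since $P(t_l,t')$ is stochastic, (3) shows that $\sum_{k,j}w_k^j\mathbb EF_k^j\ge\lambda NI_m$ on each block.

Thus, if (13) fails at $u$, the weighted brackets of Lemma 6(iii) sum to at least $\lambda N/4$ over that block and all sensors. Applying (15) and a union bound over one vector of $\mathcal U$ per block, we get
$$\mathbb P\{(13)\text{ fails on every block of }S\}\le\Big(|\mathcal U|\,e^{-c_1\lambda^4N/(4\chi L)}\Big)^{|S|}.$$
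Since $\log|\mathcal U|=O(1/\lambda)$, we can choose $C_2$ so that both probabilities are at most $e^{-8p|S|}$.

If $\Gamma<r/2$, then one of (12), (13) fails on at least $r/4$ blocks. Hence $\mathbb P(\Gamma<r/2)\le2\cdot2^re^{-2pr}\le2e^{-pr}$. As $q\Delta\le2$,
$$\mathbb Ee^{-pq\Delta\Gamma}\le3e^{-pq\Delta r/2}.\tag{17}$$
The bounds (16) and (17) do not depend on the path. Insert them in (14), take the $pq$th root, and use $r\ge(t-s)/N-1$ and $3e^{1/4}<4$. The result is
$$\big(\mathbb E\|\Psi(t,s)\|_{(i)}^p\big)^{1/p}\le4\exp\Big\{-\Big(\frac{\eta\Delta}{4N}-e^{-c_1/\mu}\Big)(t-s)\Big\}.$$

By the first bound in (5), $\mu N\le H+C_3L\lambda^{-5}$. Therefore $\eta\Delta/(4N)\ge2c_3\mu\lambda^{15}/(HL)^2$ for some $c_3>0$. By the second bound in (5),
$$e^{-c_1/\mu}\le\frac{2\mu}{c_1}e^{-c_1/(2\mu)}\le\frac{2\mu}{c_1}\Big(\frac{\lambda}{2HL}\Big)^{c_1/(2c)}\le\frac{c_3\mu\lambda^{15}}{(HL)^2}$$
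once $c$ is small enough. Taking also $c\le c_3$ proves (6). ∎

*Remark 7.* The algorithm entered this proof only through (9) and (10). Both hold for the combine-then-adapt diffusion recursion $x_{k+1}^i=(I-\mu F_k^i)\sum_ja_k^{ij}x_k^j$, with $P_k=\mathcal A_k$ and $\sigma_k=1$. Theorem 1 therefore holds for that recursion too, with this $P_k$ in Condition 2.

## 6. PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3(a).** Since $\kappa\log\kappa=\kappa+1$ and $\vartheta>1$, we can fix $\epsilon\in(0,1/2]$ so that $a=\sqrt{\kappa+1}+\epsilon$ satisfies $a^2/(\vartheta\kappa)<\log\kappa$. Put
$$\zeta=-\log\big(1-2e^{-\epsilon^2/(8\mu g^2)}\big).$$
Choose $\mu_1\le1/4$ so small that, for all $\mu\le\mu_1$, $\zeta$ is defined and
$$\log\kappa-\frac{a^2}{\vartheta\kappa}-\zeta>0.\tag{18}$$

Let $a_0$ be the smallest positive weight of the graph, and put $\rho=(\mu\nu a_0)^n$. Write $D=\ell+n+2$. Define a pulse train $\bar z$ of period $\chi D$ by
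$$\bar z_0=\bar z_{\ell+1}=2/\sqrt\rho+\epsilon,\qquad\bar z_1=\dots=\bar z_\ell=a,$$
with zeros on the rest of the period. Consider the event
$$E_r=\big\{|\sqrt\mu\,z_k-\bar z_k|\le\epsilon\ \text{ for }-\chi D\le k<r\chi D\big\}.$$

*Growth on $E_r$.* Call a sensor *quiet* at time $k$ if $\mu(\varphi_k^i)^2\le1/4$. When all sensors are quiet, $I-\mu G_k$ is nonnegative, with diagonal at least $1/2$ and row sums at most one. By strong connectivity, a product of $n$ such matrices has all entries at least $\rho$. When all sensors except $i$ are quiet and $f=\mu(\varphi_k^i)^2$, equation (2) gives
$$|x_{k+1}^i|\ge f|x_k^i|-|x_k|_\infty,\qquad|x_{k+1}^j|\le|x_k|_\infty\quad(j\ne i).\tag{19}$$

Divide $[0,r\chi D)$ into $r\chi$ windows of length $D$. On $E_r$, each window has one active sensor $i$, and all the others are quiet. The active sensor has one step with $f\ge4/\rho$, then $\ell$ steps with $f\ge\kappa+1$, then one step with $f\ge4/\rho$, and finally $n$ quiet steps.

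Suppose that $\min_j|x^j|\ge(\rho/2)|x|_\infty$ at the start of a window. We follow the state through the window using (19).

1. The first step makes coordinate $i$ largest in modulus, without decreasing $|x|_\infty$.
2. Each of the next $\ell$ steps keeps it largest and multiplies its modulus by at least $\kappa$. Call the resulting modulus $X$.
3. The next step raises it to some $X'\ge2X/\rho$, while the other coordinates have modulus at most $X\le\rho X'/2$.
4. After the $n$ quiet steps, every coordinate has modulus between $\rho X'/2\ge X$ and $X'$.

The starting property is thus restored, and the norm has grown by at least $\kappa^\ell$. Starting from the all-ones vector, we obtain
$$\|\Psi(r\chi D,0)\|_\infty\ge\kappa^{\ell\chi r}\quad\text{on }E_r.\tag{20}$$

*Probability of $E_r$.* For large $\ell$, we construct a finitely supported sequence $v$ such that
$$|(b*v)_k-\bar z_k|\le\epsilon/2\quad(-\chi D\le k<r\chi D),\qquad|v|^2\le(r+1)\Big(\frac{\ell a^2}{g^2}+C'\Big),\tag{21}$$
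where $*$ is convolution and $C'$ does not depend on $r$ or $\ell$.

For one pulse, start with the value $a/g$ on $\{1,\dots,\ell\}$. Its convolution with $b$ matches the pulse except for two edge errors, whose shapes do not depend on $\ell$ once $\ell>d$. The Fourier transform of $b$ is a nonzero trigonometric polynomial, so the translates of $b$ span a dense subspace of $\ell^2(\mathbb Z)$. Each edge error can therefore be reduced below $\epsilon/4$ in supremum norm by a fixed, finitely supported correction.

Now add the translates for the $r+1$ pulses in the range. For large $\ell$, each index meets at most two edge corrections and at most two residual errors. The corrections change boundedly many entries per pulse by bounded amounts. This proves (21).

Let $\mathcal C$ be the symmetric set of sequences $e$ with $|\sqrt\mu(b*e)_k|\le\epsilon/2$ on the same range. By (21), $e-v/\sqrt\mu\in\mathcal C$ implies $E_r$. Shifting the Gaussian density and using symmetry,
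$$\mathbb P(E_r)\ge e^{-|v|^2/(2\mu)}\,\mathbb E\big[\mathbf 1_{\mathcal C}\cosh(\langle v,e\rangle/\sqrt\mu)\big]\ge e^{-|v|^2/(2\mu)}\,\mathbb P(\mathcal C).$$
Šidák's inequality (Šidák (1967)) states that every centered Gaussian vector $(X_k)$ satisfies $\mathbb P(\bigcap_k\{|X_k|\le t_k\})\ge\prod_k\mathbb P(|X_k|\le t_k)$. Since $\mathrm{Var}(z_k)\le g^2$, it gives $\mathbb P(\mathcal C)\ge e^{-\zeta(r+1)\chi D}$.

Combine these bounds with (20), $p\ge1$ and $\mu\ge\vartheta\kappa/(2g^2\chi p)$. Then
$$\liminf_{r\to\infty}\frac1r\log\mathbb E\|\Psi(r\chi D,0)\|_\infty^p\ge\chi p\ell\Big(\log\kappa-\frac{a^2}{\vartheta\kappa}-\zeta\Big)-\frac{C'}{2\mu}-\chi(n+2)\zeta.$$
By (18), the right side is positive for all large $\ell$. ∎

**Proof of Theorem 3(b).** Use the complete graph with $\mathcal L=\gamma(I-\mathbf 1\mathbf 1^T/n)$. Let the $\iota_k$ be independent Bernoulli variables with mean $\pi=e^{-3\alpha/\mu}$. The hypothesis gives $\pi^2\ge\nu\gamma\cdot\delta/(nh)$, so at least one of the following cases occurs. In each case we take the regressors themselves as innovations. They are independent in time and satisfy $\mathbb Ee^{\alpha(\varphi_k^i)^2}\le1+e^\alpha$, and SCI is immediate.

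*Case $\pi\ge\nu\gamma$.* Let $\varphi_k^1=\iota_k\sqrt{3/\mu}$ and $\varphi_k^j=1$ for $j\ge2$. Put $\epsilon=\mu\nu\gamma\le\pi/3$, $X_k=|x_k^1|$ and $X_k'=\max_{j\ge2}|x_k^j|$. From (2),
$$X_{k+1}\ge(|1-3\iota_k|-\epsilon)X_k-\epsilon X_k',\qquad X_{k+1}'\le X_k'+\epsilon X_k.$$
Since $\iota_k$ is independent of $x_k$ and $\mathbb E|1-3\iota_k|=1+\pi$,
$$\mathbb E(X_{k+1}-X_{k+1}')\ge(1+\epsilon)\,\mathbb E(X_k-X_k').$$
Starting from $x_0=(1,0,\dots,0)^T$ gives $\mathbb EX_k\ge(1+\epsilon)^k$.

*Case $\pi\ge\delta/(nh)$.* Give all sensors the same regressor $\varphi_k$. It equals $\sqrt{3/\mu}$ if $\iota_k=1$, and $\sqrt{\delta/n}\,\mathbf 1_{\{h\text{ divides }k\}}$ otherwise. Each step multiplies the all-ones vector by $1-\mu\varphi_k^2$. Over $h$ steps, the expected modulus is multiplied by at least
$$(1+\pi)^h\Big(1-\frac{\mu\delta}{n}\Big)\ge\Big(1+\frac\delta n\Big)\Big(1-\frac{\delta}{3n}\Big)>1.\qquad∎$$

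It remains to identify the networks to which Theorem 1 applies at small step sizes.

**Theorem 4.** *Assume Condition 1 and fix $\nu\in(0,1]$. For every deterministic network $\{\mathcal A_k\}$, the following are equivalent.*

*(i) Condition 3 holds.*

*(ii) For every $p\ge1$ there are $\mu^*,\beta>0$ such that $\|\Psi(t,s)\|_{L_p}\le4ne^{-\beta\mu(t-s)}$ for all $\mu\in(0,\mu^*]$ and all $t\ge s\ge0$.*

*(iii) Equation (2) is $L_1$-exponentially stable for some $\mu\in(0,1]$.*

*Moreover, under (i), Condition 2 holds for all $\mu\le1/(4h)$ with $H=n$ and $\lambda=(\nu\delta/(32nh))^n$.*

**Proof.** We begin with the last assertion. Put $\rho=\nu\delta/(32nh)$. Choose a multiple $T_0$ of $h$ with $1/4\le\mu T_0\le1/2$, and set $T=nT_0$. Fix $i$, $t\ge T$ and a unit vector $u$. The numbers $w_k^j=P(t,k)^{ij}$ satisfy
$$w_k^{j'}\ge(1-\mu)w_{k+1}^{j'}+\mu\nu\sum_{j\ne j'}w_{k+1}^ja_k^{jj'},\tag{22}$$
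and $(1-\mu)^{T_0}\ge1/2$.

Put $t_l=t-lT_0$. Suppose that a set $S$ of $l+1$ sensors has $w_{t_l}^j\ge\rho^l$ for all $j\in S$. This holds for $l=0$ with $S=\{i\}$. By (22), these weights stay at least $\rho^l/2$ on $[t_{l+1},t_l]$. Summing (4) over $t_{l+1}\le k<t_l$ leaves two possibilities.

- We have $\sum_k\sum_{j\in S}u^T\mathbb EF_k^ju\ge\delta T_0/(2h)$. Then the quadratic form of the left side of (3) at $u$ is at least $\rho^l\delta T_0/(4h)\ge\rho^nT$, as required.
- Some $j'\notin S$ has $\sum_k\sum_{j\in S}a_k^{jj'}\ge\delta T_0/(2nh)$. Then (22) gives $w_{t_{l+1}}^{j'}\ge\rho^l\mu\nu\delta T_0/(8nh)\ge\rho^{l+1}$, and we continue with $S\cup\{j'\}$.

The second possibility can occur at most $n-1$ times, so (3) holds. Theorem 1 now gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Assume (iii), and choose $h$ with $\mathbb E\|\Psi(s+h,s)\|_\infty\le1/2$ for all $s$. Fix $s$, a nonempty $S$ and a unit vector $u$. Let $\sigma$ be the quadratic form of the left side of (4) at $u$. Run (2) from $x_s=\mathrm{col}\{u,\dots,u\}$, and put
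$$d_k=\max_{i\in S}|x_k^i-u|,\qquad f_k=1+\max_i|\varphi_k^i|^2,\qquad V=2\prod_{k=s}^{s+h-1}f_k.$$
On this window $|x_k^j-u|\le V$ and $|\varphi_k^j|\le V$ for every $j$. The identity
$$x_{k+1}^i-u=\sum_jP_k^{ij}(x_k^j-u)-\mu F_k^i(x_k^i-u)-\mu F_k^iu$$
therefore gives
$$d_{k+1}\le f_kd_k+V\sum_{i\in S}\Big(|u^T\varphi_k^i|+\sum_{j\notin S}a_k^{ij}\Big).$$
Iterate from $d_s=0$ and apply Cauchy–Schwarz. Since $\mathbb Ed_{s+h}\ge1-\mathbb E|x_{s+h}|_\infty\ge1/2$, we obtain
$$\tfrac12\le(\mathbb EV^4)^{1/2}\big(\sqrt{nh\sigma}+\sigma\big).$$
By Condition 1, $\mathbb EV^4$ is bounded uniformly in $s$. Hence $\sigma$ has a positive lower bound independent of $s,S,u$, which is (i). ∎

## 7. CONCLUDING REMARKS

For linearly filtered $\phi$-mixing signals with Gaussian-type exponential moments and fixed information constants, the worst-case step size for moment stability of consensus LMS is asymptotically set by the dependence between sensors. It scales as $1/(\chi p)$, and the constant $\kappa$ cannot be improved. The cut condition identifies exactly the deterministic networks on which small step sizes stabilize the filter.

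The counterexamples concern moments and are driven by rare events; they do not assert almost sure divergence. The following questions are not settled here.

- What is the optimal decay exponent? The powers of $\lambda$, $H$ and $L$ in $\beta$ have not been optimized.
- What is the exact constant when the two terms in (7) are comparable?
- Do the results extend to random links that depend on the signals?
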